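# A Complete Cardinality Invariant for Topological Classification of Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality of a persistence diagram has been used as a feature for classifying noisy and sparse crystals. This work asks how much of the crystal that cardinality retains. Take a periodic crystal with Gaussian noise and missing atoms, subsample it at rate $\theta$, and let $h(\theta)$ be the limiting number of points per atom in the 1-dim Vietoris–Rips diagram. Although $h$ records no birth or death time, an explicit inversion formula recovers the powder diffraction pattern from it, up to scale, in every dimension $d\ge2$. In three dimensions, $h$ determines the Bravais lattice up to similarity, the relative noise level, and the fraction of missing atoms. Its values at fifteen generic rates already suffice.

## 1. Introduction

Atom probe tomography (APT) reports the atoms of a crystal with errors in their positions and with most of them missing. Maroulas, Micucci and Spannaus [11] model such data by adding Gaussian noise to a crystal and removing atoms. They separate body-centered cubic (BCC) from face-centered cubic (FCC) structures using the $d_p^c$ distance of [10], which charges for a difference in the cardinalities of two persistence diagrams.

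Two integers are central to their analysis: the number $b_0$ of atoms, and the number $b_1$ of points in the 1-dim diagram. They bound the range of $b_1$ in terms of $b_0$ and regress $b_1$ on $b_0$ for each of the two structures. They also find that a classifier which sees only $b_0$ does worse than their $d_p^c$ classifier. This suggests a question.

> Does the relation between $b_1$ and $b_0$, as atoms are removed, determine the crystal?

There is reason to expect that it does not. The integer $b_1$ depends only on the order of the pairwise distances. It counts the independent cycles of the relative neighborhood graph [9]. For independent samples from a wide class of densities, the mean degree of that graph has a limit which does not depend on the density [4]; see [1, 13] for related universality results. In $\mathbb R^3$, such samples have asymptotically $3/5$ of a hole per point, whatever their shape.

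The earlier recovery theorems closest to this question use metric information. Hof [7] computed the diffraction of randomly displaced structures, and Yakir [20] recovered a perturbed lattice from exponential sums over the positions of its points. The density fingerprint of [6], a sequence of functions of a radius, determines generic noise-free periodic sets in $\mathbb R^3$. Solomon, Wagner and Bendich [15] proved inverse theorems for the persistence diagrams of subsamples. We borrow the use of subsamples from them, but their data include birth and death times and the labels of the sampled points. To our knowledge, no earlier result recovers a lattice from cardinalities of diagrams.

We show that the answer for lattices in $\mathbb R^2$ and $\mathbb R^3$ is yes, at every positive noise level and every sparsity. The contributions of this work are:

1. An inversion formula which obtains the powder diffraction pattern of any periodic crystal in $\mathbb R^d$, $d\ge 2$, from the limiting ratios $b_1/b_0$ of its random subsamples.
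2. A proof that for $d=2,3$ these ratios are a complete invariant of the lattice, the noise and the sparsity, up to similarity. None of the three is assumed known, and the lattice need not be generic.
3. A vector of fifteen such ratios which separates all noisy and sparse lattices in $\mathbb R^3$, together with a consistent estimator and a lower bound for $d_p^c$.

Section 2 gives the definitions and the model. Section 3 proves the inversion formula and the identification theorem. Section 4 applies them to classification, and Section 5 concludes.

## 2. Persistent Homology Background

Throughout, $d\ge2$ and homology has coefficients in a field. We write $B_R$ for the ball of radius $R$ about the origin, $\mathbb S$ for the unit sphere with surface measure $du$, and $e(t)=e^{2\pi it}$. See [5] for persistent homology in general.

**Definition 2.1.** For a finite set $A\subset\mathbb R^d$, the Vietoris–Rips complex $VR_\epsilon$ consists of the nonempty subsets of $A$ with diameter at most $\epsilon$. The $k$-dim persistence diagram is the multiset of birth–death pairs of $H_k(VR_\epsilon)$ with birth strictly before death. Its cardinality is $b_k(A)$. In particular, $b_0(A)=|A|$.

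**Definition 2.2** ([10]). Let $c>0$ and $1\le p<\infty$. For diagrams with $|X|\le|Y|$ and $Y$ nonempty,
$$d_p^c(X,Y)=d_p^c(Y,X)=\Big(\frac1{|Y|}\Big(\min_{\iota}\sum_{x\in X}\min(c,\|x-\iota(x)\|_\infty)^p+c^p(|Y|-|X|)\Big)\Big)^{1/p},$$
where $\iota$ ranges over the injections $X\to Y$.

**Definition 2.3** ([18]). The lune of two points is
$$\Lambda(x,x')=\{z:\ |z-x|<|x-x'|,\ |z-x'|<|x-x'|\}.$$
Its volume is $\lambda|x-x'|^d$, where $\lambda$ depends only on $d$. The relative neighborhood graph $\mathrm{RNG}(A)$ joins two points of $A$ when their lune contains no point of $A$.

**Lemma 2.4** ([9, Lemma 5.10]). *If $A$ is finite and nonempty with distinct pairwise distances, then $\mathrm{RNG}(A)$ has $b_1(A)+b_0(A)-1$ edges.*

*Proof.* Consider the pair of complexes at and just before the length of an edge. Its relative chain complex has no 0-cell and one 1-cell. It has one 2-cell for each point in the lune, and each 2-cell has the 1-cell as its boundary, up to sign. So the relative $H_1$ has dimension 1 if the lune is empty and 0 otherwise. By the exact sequence of the pair, this dimension is the number of 1-dim births plus the number of 0-dim deaths at that length. Now sum over the edges. ∎

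**Remark 2.5.** Distinct distances matter. The vertices of a square pyramid with eight equal edges have $b_1=0$, and raising the apex slightly gives $b_1=1$. The two diagrams are at $d_p^c$ distance $c$. Thus the stability theorem of [11] needs a restriction at clouds with tied distances. We do not use that theorem, and in our model ties have probability zero.

**Definition 2.6.** A *crystal* is a set $\mathcal C=L+M$, where $L\subset\mathbb R^d$ is a lattice with fundamental parallelepiped $D$, and $M$ consists of $m\ge1$ points that are distinct modulo $L$. A *specimen* is a triple $(\mathcal C,\tau,q)$ with noise level $\tau>0$ and detection efficiency $q\in(0,1]$. It is a *lattice specimen* if $\mathcal C$ is a lattice.

Each site $a\in\mathcal C$ has a displacement $\epsilon_a\sim\mathcal N(0,\tau^2\mathrm{Id})$ and a mark $U_a$ uniform on $[0,1]$, all independent. The atom $x_a=a+\epsilon_a$ is *detected* if $U_a\le q$. For $0<\theta\le1$, put
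$$\mathcal X_\theta=\{x_a:\ U_a\le q\theta\}.$$

The dataset is $\mathcal X_1$. Keeping each of its points independently with probability $\theta$ produces $\mathcal X_\theta$, and this requires no knowledge of $q$.

The specimens *similar* to $(\mathcal C,\tau,q)$ are those of the form $(tO\mathcal C+v,\,t\tau,\,q)$, with $t>0$, $O$ orthogonal and $v\in\mathbb R^d$. A specimen is *normalized* if $|D|=qm$, that is, if the detected atoms have density one. Every specimen is similar to a normalized one.

**Definition 2.7.** The *hole curve* of a specimen is
$$h(\theta)=\lim_{R\to\infty}\frac{b_1(\mathcal X_\theta\cap B_R)}{b_0(\mathcal X_\theta\cap B_R)},\qquad 0<\theta\le1 .$$

Lemma 3.3 shows that this limit exists almost surely, is deterministic, and is the same for similar specimens.

**Definition 2.8.** Let $L^*$ be the dual lattice and $F(\xi)=\frac1m\sum_{a\in M}e(-\xi\cdot a)$. The *powder pattern* and the *theta series* of $\mathcal C$ are
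$$I(\kappa)=\sum_{\xi\in L^*,\,|\xi|=\kappa}|F(\xi)|^2,\qquad \Theta(t)=\frac1m\sum_{a\in M}\sum_{b\in\mathcal C}e^{-\pi t|a-b|^2}\qquad(\kappa,t>0).$$

Knowing $\Theta$ is the same as knowing, for every distance, the average number of sites at that distance from a site.

## 3. Identification Properties of the Hole Curve

**Theorem 3.1** (Identification Theorem). *Suppose that the hole curves of two normalized specimens in $\mathbb R^d$ agree on a set with an accumulation point in $(0,1]$. Then the specimens have the same $\tau$, the same $q$, the same powder pattern and the same theta series. If $d\in\{2,3\}$ and both are lattice specimens, then they are similar.*

The proof goes through an explicit formula. For distinct sites $a,b$, let $N_{ab}$ be the number of detected atoms $x_j$, $j\ne a,b$, in $\Lambda(x_a,x_b)$. Put
$$n_k=\frac qm\sum_{a\in M}\sum_{b\in\mathcal C\setminus\{a\}}\mathbb P(N_{ab}=k),\qquad r_k=(k/\lambda)^{1/d}.$$
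The $n_k$ are the same for similar specimens. Lemma 3.3 will show that they are the coefficients of $2(h(\theta)+1)/\theta$ in powers of $1-\theta$.

Let $\beta(t)$ be the area of the cap $\{v\in\mathbb S: v\cdot u>t\}$, where $u$ is a unit vector. Define
$$\gamma=\frac{2\beta(1/2)}{d\lambda},\qquad \tau_*^2=\begin{cases}\tau^2+(1-q)/(8\lambda),&d=2,\\ \tau^2,&d\ge3.\end{cases}$$

**Theorem 3.2** (Inversion Formula). *Let $w$ be a smooth function supported in $[1,2]$ with $\int w(t)t^{(d-1)/2}dt=1$. For every normalized specimen and every $\kappa>0$,*
$$\lim_{R\to\infty}R^{-\frac{d+1}2}\sum_{k\ge0}n_k\,w(r_k/R)\,e(\kappa r_k)=(1-\gamma)\,e^{\frac{i\pi(d-1)}4}\kappa^{-\frac{d-1}2}\,e^{-4\pi^2\tau_*^2\kappa^2}I(\kappa).\tag{1}$$
*Moreover, $\gamma>1$ in every dimension.*

For $d=3$ we have $\lambda=5\pi/12$ and $\beta(1/2)=\pi$. Hence $\gamma=8/5$, and the right side of (1) is $-\frac{3i}{5\kappa}e^{-4\pi^2\tau^2\kappa^2}I(\kappa)$.

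The idea is to use the number of atoms in a lune as a ruler: a pair with $k$ atoms in its lune is at distance about $r_k$. An exact ruler would give the term $1$ in the factor $1-\gamma$. However, the error of this ruler oscillates at the very frequencies being measured, and it contributes $-\gamma$. The shape of the lune prevents the two terms from cancelling.

In the rest of this section the specimen is normalized. The constant $K$ may change from line to line. It and the implied constants depend only on the specimen, $\kappa$ and $w$, unless other quantities are declared fixed. Let $g$ be the density of $\mathcal N(0,\tau^2\mathrm{Id})$. The intensity of the detected atoms is
$$\rho(x)=q\sum_{a\in\mathcal C}g(x-a)=\sum_{\xi\in L^*}\rho_\xi\,e(\xi\cdot x),\qquad \rho_\xi=F(\xi)e^{-2\pi^2\tau^2|\xi|^2}.$$
It is bounded above and below by positive constants. Also $\rho_0=1$, $|\rho_\xi|\le1$ and $\sum|\rho_\xi|<\infty$.

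We first compute $h$, by a stabilization argument of the kind used in [13].

**Lemma 3.3.** *For each $\theta\in(0,1]$, the limit in Definition 2.7 exists almost surely, and*
$$h(\theta)=\frac\theta2\sum_{k\ge0}n_k(1-\theta)^k-1.\tag{2}$$
*The right side is holomorphic on the disk $|1-\theta|<1$.*

*Proof.* Almost surely $\mathcal X_\theta$ is locally finite and has distinct pairwise distances. If two RNG edges share a vertex, then the third side of their triangle is the longest, so their angle exceeds $\pi/3$. Hence all degrees in the RNG of $\mathcal X_\theta$, or of any subset, are at most the kissing number $K_d$.

Let $(f_a)_{a\in\mathcal C}$ be a bounded, $L$-equivariant family of measurable functions of the displacements and marks. Then almost surely
$$\frac1{|B_R|}\sum_{a:\,x_a\in B_R}f_a\longrightarrow\frac1{qm}\sum_{a\in M}\mathbb Ef_a .\tag{3}$$
For sums over $a\in B_R$, this is the multiparameter ergodic theorem [19]. The two index sets differ by $o(R^d)$ sites, because the Borel–Cantelli lemma gives $|\epsilon_a|\le|a|^{1/2}$ for all but finitely many $a$.

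By (3), $b_0(\mathcal X_\theta\cap B_R)/|B_R|\to\theta$. The pair $x_a,x_b$ is an edge of $\mathrm{RNG}(\mathcal X_\theta)$ with probability $(q\theta)^2\,\mathbb E(1-\theta)^{N_{ab}}$. So (3) also gives
$$\frac1{|B_R|}\sum_{x\in\mathcal X_\theta\cap B_R}\deg_{\mathrm{RNG}(\mathcal X_\theta)}(x)\longrightarrow\theta^2\sum_kn_k(1-\theta)^k .\tag{4}$$
This limit is at most $\theta K_d$. The series therefore converges for all $\theta\in(0,1]$, and so on the whole disk.

It remains to replace $\mathrm{RNG}(\mathcal X_\theta)$ by $\mathrm{RNG}(\mathcal X_\theta\cap B_R)$. Call $x$ *$\ell$-surrounded* if every open ball of diameter $\ell$ with $x$ on its boundary meets $\mathcal X_\theta$. If $|x-x'|\ge\ell$, then $\Lambda(x,x')$ contains such a ball. If $|x-x'|<\ell$, then $\Lambda(x,x')$ lies within distance $\ell$ of $x$. Thus an $\ell$-surrounded point of $\mathcal X_\theta\cap B_{R-\ell}$ has the same degree in both graphs. The shell $B_R\setminus B_{R-\ell}$ contains $o(R^d)$ points.

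Take a finite $\frac12$-net of $\mathbb S$. Every ball of diameter $\ell$ with $x$ on its boundary contains a ball of radius $\ell/4$ centered at $x+\ell u/2$, for some $u$ in the net. Given $x_a=x$, each of these smaller balls misses $\mathcal X_\theta$ with probability at most $\exp(1-\theta|B_{\ell/4}|\min\rho)$. By (3), the density of points that are not $\ell$-surrounded tends to zero as $\ell\to\infty$. Since degrees are bounded, (4) also holds for $\mathrm{RNG}(\mathcal X_\theta\cap B_R)$. Lemma 2.4 now gives (2). ∎

Next we estimate the number of atoms in one lune. For $x,y\in\mathbb R^d$, write $r=|y|$ and $V=\lambda r^d$. Put
$$P_j=\int_{\Lambda(x,x+y)}g(z-j)\,dz,\qquad J_\eta(y)=\int_{\Lambda(0,y)}e(\eta\cdot z)\,dz,$$
$$\Delta(x,y)=\int_{\Lambda(x,x+y)}(\rho(z)-1)\,dz=\sum_{\eta\in L^*\setminus\{0\}}\rho_\eta\,e(\eta\cdot x)J_\eta(y).\tag{5}$$
Estimating such a discrepancy in mean square through its Fourier series goes back to Kendall [8]. We use the theorem of Brandolini, Hofmann and Iosevich [2]: for every bounded convex set $\Omega\subset\mathbb R^d$ there is a constant $K_\Omega$ such that
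$$\int_{\mathbb S}\Big|\int_\Omega e(tu\cdot z)\,dz\Big|^2du\le K_\Omega\,t^{-(d+1)}\qquad(t>0).\tag{6}$$

**Lemma 3.4.** *The following bounds hold uniformly in $x$, $y$ and $\eta\in L^*\setminus\{0\}$.*

*(i) $|\Delta(x,y)|\le K(1+r)^{d-1}$ and $\sum_{j\in\mathcal C}P_j(1-P_j)\le K(1+r)^{d-1}$.*

*(ii) $\int_{\mathbb S}|J_\eta(ru)|^2du\le Kr^{d-1}$ and $\int_{\mathbb S}\Delta(x,ru)^2du\le Kr^{d-1}$.*

*Proof.* (i) The boundary of the lune lies in two spheres of radius $r$. The bounded function $\rho-1$ has integral zero over each cell of $L$. So only the $O((1+r)^{d-1})$ cells meeting the boundary contribute to $\Delta$.

At most $K(1+t)^d(1+r)^{d-1}$ sites lie within distance $t$ of the boundary. If $\epsilon$ has density $g$, then $P_j(1-P_j)\le\mathbb P(|\epsilon|\ge\operatorname{dist}(j,\partial\Lambda))$. Summing over $j$ gives at most $K\,\mathbb E(1+|\epsilon|)^d\,(1+r)^{d-1}$.

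(ii) We have $J_\eta(ru)=r^d\int_{\Lambda(0,u)}e(r\eta\cdot z)\,dz$. The last integral depends only on $r|\eta|$ and the angle between $u$ and $\eta$. Averaging over $u$ is therefore the same as averaging over the direction of $\eta$. Lunes are convex, so (6) gives the bound $Kr^{2d}(r|\eta|)^{-d-1}\le Kr^{d-1}$. The second bound follows from (5) and Minkowski's inequality. ∎

Let $S(R)$ be the sum over $k$ in (1), and put
$$s=s(r)=\frac{2\pi\kappa}{d\lambda r^{d-1}},\qquad \nu=\frac{2\pi^2\kappa^2(1-q)}{d^2\lambda},$$
$$W(r)=w(r/R)\,e^{-\nu r^{2-d}},\qquad \psi(r)=W(r)\,e(\kappa r).$$
The function $W$ is supported in $[R,2R]$, and $W^{(j)}=O(R^{-j})$ for each fixed $j$.

**Lemma 3.5.** *As $R\to\infty$,*
$$S(R)=\frac1{|D|}\int_D\int_{\mathbb R^d}\rho(x)\rho(x+y)\,\psi(r)\big(1+is\Delta(x,y)\big)\,dy\,dx+O(R^{d/2}).$$

*Proof.* Let $\phi(k)=w(r_k/R)e(\kappa r_k)$ and $N=N_{ab}$. In this proof, expectations are conditional on $x_a=x$ and $x_b=x+y$. Then
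$$S(R)=\frac qm\sum_{a\in M}\sum_{b\ne a}\iint g(x-a)\,g(x+y-b)\,\mathbb E\phi(N)\,dy\,dx .\tag{7}$$
Since $\rho$ is bounded, an error of at most $f(x,y)$ in $\mathbb E\phi(N)$ changes (7) by at most $K\sup_x\int f(x,y)\,dy$.

The variable $N$ is a sum of independent Bernoulli variables with means $qP_j$, $j\ne a,b$. Note that $qP_j(1-qP_j)=(1-q)qP_j+q^2P_j(1-P_j)$. By Lemma 3.4(i), the mean and variance of $N$ satisfy
$$\mu=V+\Delta+O(1),\qquad \sigma^2=(1-q)V+O((1+r)^{d-1}),\qquad\sigma^2\le\mu .\tag{8}$$
Take $R$ large and consider three ranges of $r$.

*The range $r<R/2$.* Here $\psi(r)=0$ and $\mu\le\lambda R^d/2$, while $\phi(N)\ne0$ requires $N\ge\lambda R^d$. Chebyshev's inequality bounds the probability of this by $O(R^{-d})$. The range contributes $O(1)$.

*The range $r>8R$.* Here $\psi(r)=0$ and $\mu\ge V/2$, while $\phi(N)\neq0$ requires $N\le V/16$. The probability of this is at most
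$$2^{V/16}\,\mathbb E2^{-N}\le2^{V/16}e^{-\mu/2}\le e^{-V/8}.$$
This range also contributes $O(1)$.

*The range $R/2\le r\le8R$.* Put $Y=N-V$, so that $r_N=r(1+Y/V)^{1/d}$. For $t\ge-1$ we have $|(1+t)^{1/d}-1|\le|t|$ and $|(1+t)^{1/d}-1-t/d|\le t^2$. Hence
$$\phi(N)=w(r/R)\,e(\kappa r)\,e^{isY}+O\big(R^{-d}|Y|+R^{1-2d}Y^2\big).$$
By (8), $\mathbb EY^2=O(R^d+\Delta^2)$.

A centered Bernoulli variable of variance $v$ has characteristic function $e^{-s^2v/2}+O(s^3v)$ for $0\le s\le1$. We multiply these factors, all of modulus at most one. Using (8) and the identity $s^2(1-q)V/2=\nu r^{2-d}$, we obtain
$$\mathbb Ee^{is(N-\mu)}=e^{-s^2\sigma^2/2}+O(s^3\sigma^2)=e^{-\nu r^{2-d}}+O(R^{1-d}).$$
Also,
$$e^{is(\mu-V)}=1+is\Delta+O(R^{1-d}+R^{2-2d}\Delta^2).$$
Since $R^{1-d}\le R^{-d/2}$, these estimates combine to give
$$\mathbb E\phi(N)=\psi(r)(1+is\Delta)+O\big(R^{-d/2}+R^{-d}|\Delta|+R^{2-2d}\Delta^2\big).$$
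By Lemma 3.4(ii), the integral of the error over this range is $O(R^{d/2}+R^{(d-1)/2}+R)=O(R^{d/2})$.

We may therefore replace $\mathbb E\phi(N)$ in (7) by $\psi(r)(1+is\Delta)$. This function is bounded by Lemma 3.4(i), so adding the terms $b=a$ costs $O(1)$. It is also $L$-periodic in $x$. Summing over $b$, folding the $x$-integral into $D$, and using $|D|=qm$ gives the result. ∎

Expanding Lemma 3.5 in Fourier series leads to the integrals
$$\Psi(\xi)=\int_{\mathbb R^d}\psi(r)\,e(\xi\cdot y)\,dy,$$
$$T(\xi,\eta)=\int_{\mathbb R^d}is\,\psi(r)\,e(\xi\cdot y)J_\eta(y)\,dy=\frac{2\pi i\kappa}{d\lambda}\int_R^{2R}\psi(r)\int_{\mathbb S}e(r\xi\cdot u)J_\eta(ru)\,du\,dr,\tag{9}$$
where $\xi\in L^*$ and $\eta\in L^*\setminus\{0\}$. The next two lemmas evaluate them. We use the standard formula [17, Ch. VIII]
$$\int_{\mathbb S}e(\zeta\cdot u)\,du=2|\zeta|^{-\frac{d-1}2}\cos\Big(2\pi|\zeta|-\frac{\pi(d-1)}4\Big)+O\big(|\zeta|^{-\frac{d+1}2}\big).\tag{10}$$
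In particular, this integral is $O(|\zeta|^{-(d-1)/2})$ for all $\zeta\ne0$.

**Lemma 3.6.** *(i) Both $\Psi(\xi)$ and $T(\xi,\eta)$ are $O(R^{(d+1)/2})$, uniformly in $\xi$ and $\eta$.*

*(ii) For fixed $\xi$, the limit of $R^{-(d+1)/2}\Psi(\xi)$ is zero if $|\xi|\ne\kappa$. If $|\xi|=\kappa$, the limit is*
$$e^{i\pi(d-1)/4}\,\kappa^{-(d-1)/2}\,e^{-4\pi^2(\tau_*^2-\tau^2)\kappa^2}.$$

*(iii) Both $T(0,\eta)$ and $T(-\eta,\eta)$ equal $-\frac\gamma2\Psi(\eta)+O(R^{(d-1)/2})$.*

*Proof.* Repeated integration by parts in $r$ gives $\Psi(0)=O(1)$. For $\xi\ne0$, the bound on $\Psi$ in (i) follows from (10). The bound on $T$ follows from (9), Lemma 3.4(ii) and the Cauchy–Schwarz inequality.

For $\xi\neq0$, formula (10) gives
$$\Psi(\xi)=|\xi|^{-\frac{d-1}2}\sum_\pm e^{\mp\frac{i\pi(d-1)}4}\int W(r)\,r^{\frac{d-1}2}\,e\big((\kappa\pm|\xi|)r\big)\,dr+O(R^{\frac{d-1}2}).$$
An integral with a fixed nonzero frequency is $O(R^{(d-1)/2})$, by one integration by parts. On $[R,2R]$, the factor $e^{-\nu r^{2-d}}$ tends to $1$ if $d\ge3$ and equals $e^{-\nu}$ if $d=2$. In the latter case, $\nu=4\pi^2(\tau_*^2-\tau^2)\kappa^2$. This proves (ii).

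For (iii), let $t=|z|>0$. The point $z$ lies in $\Lambda(0,ru)$ exactly when $r>t$ and $u\cdot z/t>t/(2r)$. By Fubini's theorem,
$$T(0,\eta)=\int_{\mathbb R^d}\chi(|z|)\,e(\eta\cdot z)\,dz,\qquad \chi(t)=\frac{2\pi i\kappa}{d\lambda}\int_t^\infty W(r)\,\beta\Big(\frac t{2r}\Big)e(\kappa r)\,dr .$$
The function $\beta$ is smooth on $[0,\frac12]$. So for $r\ge t$, the first two $r$-derivatives of $W(r)\beta(t/(2r))$ are $O(R^{-1})$ and $O(R^{-2})$, uniformly in $t$. Two integrations by parts give
$$\chi(t)=-\frac{\beta(1/2)}{d\lambda}\,\psi(t)+O(R^{-1}),$$
and the error vanishes for $t>2R$. The error is radial, so by (10) it contributes
$$O\Big(R^{-1}\int_0^{2R}t^{(d-1)/2}dt\Big)=O(R^{(d-1)/2}).$$
This proves the claim for $T(0,\eta)$.

Finally, the map $z\mapsto y-z$ preserves $\Lambda(0,y)$, so $e(-\eta\cdot y)J_\eta(y)=J_{-\eta}(y)$. Thus $T(-\eta,\eta)=T(0,-\eta)$, and $\Psi$ is even. ∎

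**Lemma 3.7.** *If $\xi$, $\eta$ and $\xi+\eta$ are fixed and nonzero, then $T(\xi,\eta)=o(R^{(d+1)/2})$.*

*Proof.* By (9), it suffices to show that
$$r^{-\frac{d-1}2}\int_{\mathbb S}e(r\xi\cdot u)J_\eta(ru)\,du\longrightarrow0\qquad(r\to\infty).\tag{11}$$
The boundary of $\Lambda(0,ru)$ consists of the caps $\{rv: v\cdot u\ge\frac12\}$ and $\{ru+rv: v\cdot u\le-\frac12\}$, with $v\in\mathbb S$. On each cap the outer normal is $v$. The divergence theorem gives
$$J_\eta(ru)=r^{d-1}\big(Q_r(u)+e(r\eta\cdot u)Q_r(-u)\big),$$
where
$$Q_r(u)=\frac1{2\pi i|\eta|^2}\int_{v\cdot u\ge1/2}(\eta\cdot v)\,e(r\eta\cdot v)\,dv .$$

Let $\hat\eta=\eta/|\eta|$, and fix $u$ with $|u\cdot\hat\eta|\notin\{\frac12,1\}$. The phase $v\mapsto\eta\cdot v$ has only the critical points $\pm\hat\eta$ on $\mathbb S$. They are nondegenerate and do not lie on the rim of the cap. Using a smooth partition of unity, isolate those that lie inside the cap. By stationary phase [17, Ch. VIII], each contributes
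$$r^{-(d-1)/2}\big(\alpha_\pm e(\pm r|\eta|)+o(1)\big),$$
where $\alpha_\pm$ depend only on $\eta$.

On the rest of the cap, integrate by parts $d$ times. This leaves $O(r^{-d})$ and the boundary terms $r^{-j}\int_{\rm rim}f_j(v)e(r\eta\cdot v)$ for $1\le j\le d$, with $f_j$ smooth and independent of $r$. The rim is a round $(d-2)$-sphere. The linear phase is nonconstant on it, because $\eta$ is not parallel to $u$. So each rim integral is $O(r^{-(d-2)/2})$, by stationary phase if $d\ge3$ and trivially if $d=2$. The rest of the cap thus contributes $O(r^{-d/2})$.

Put
$$\widetilde Q_r(u)=\sum_\pm\alpha_\pm\,e(\pm r|\eta|)\,\mathbf 1\{\pm\hat\eta\cdot u>\tfrac12\}.$$
We have shown that
$$r^{-\frac{d-1}2}J_\eta(ru)-\widetilde Q_r(u)-e(r\eta\cdot u)\widetilde Q_r(-u)\longrightarrow0$$
for almost every $u$. This difference is bounded in $L^2(\mathbb S)$ by Lemma 3.4(ii). It is therefore uniformly integrable, and it tends to zero in $L^1(\mathbb S)$.

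Up to $o(1)$, the left side of (11) is now a combination, with bounded coefficients, of four integrals of $e(r\zeta\cdot u)$ over fixed caps. Here $\zeta$ is $\xi$ or $\xi+\eta$, so $\zeta\ne0$. The image of surface measure under $u\mapsto\zeta\cdot u$ is absolutely continuous. Each integral therefore tends to zero by the Riemann–Lebesgue lemma. ∎

*Proof of Theorem 3.2.* Insert the Fourier series of $\rho$ and (5) into Lemma 3.5, and integrate over $D$. This gives
$$S(R)=\sum_{\xi}|\rho_\xi|^2\,\Psi(\xi)+\sum_\xi\sum_{\eta\ne0}\rho_{-\xi-\eta}\,\rho_\xi\,\rho_\eta\,T(\xi,\eta)+O(R^{d/2}).$$
Divide by $R^{(d+1)/2}$. The coefficients are absolutely summable, so Lemma 3.6(i) allows us to take limits term by term.

By Lemma 3.7, only the terms $\xi=0$ and $\xi=-\eta$ survive in the double sum. Both have coefficient $|\rho_\eta|^2$. By Lemma 3.6(iii), and since $R^{-(d+1)/2}\Psi(0)\to0$, the limit is
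$$(1-\gamma)\sum_{\xi\ne0}|\rho_\xi|^2\lim_{R\to\infty}R^{-\frac{d+1}2}\Psi(\xi).$$
Lemma 3.6(ii) turns this into (1).

To see that $\gamma>1$, apply the divergence theorem to the field $z-u/2$ on $\Lambda(0,u)$, where $|u|=1$. The two caps contribute equally, so
$$d\lambda=2\int_{v\cdot u>1/2}\Big(1-\frac{u\cdot v}2\Big)dv<2\beta(1/2).\qquad∎$$

*Proof of Theorem 3.1.* By Lemma 3.3 and the identity theorem, the two specimens have the same coefficients $n_k$. Since $\gamma\ne1$, Theorem 3.2 shows that they have the same function
$$\widetilde I(\kappa)=e^{-4\pi^2\tau_*^2\kappa^2}I(\kappa).$$
We show that $\widetilde I$ determines all the stated quantities.

Counting points of $L^*$ gives $I(\kappa)\le K(1+\kappa)^d$. For a lower bound, fix $\xi\in L^*\setminus\{0\}$. By Dirichlet's approximation theorem, there are arbitrarily large integers $j$ for which all the numbers $j\xi\cdot a$, $a\in M$, are within $1/6$ of an integer. For these $j$ we have $|F(j\xi)|\ge\frac12$, so $I(j|\xi|)\ge\frac14$. With the convention $\log0=-\infty$, it follows that
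$$\limsup_{\kappa\to\infty}\kappa^{-2}\log\widetilde I(\kappa)=-4\pi^2\tau_*^2 .$$
Thus $\tau_*$ and $I$ are determined.

Poisson summation and the normalization $|D|=qm$ give
$$q\,\Theta(t)=t^{-d/2}\Big(1+\sum_{\kappa>0}I(\kappa)\,e^{-\pi\kappa^2/t}\Big).$$
Since $\Theta(t)\to1$ as $t\to\infty$, this determines $q$, and then $\Theta$. Together, $q$ and $\tau_*$ determine $\tau$.

Finally, two lattices in $\mathbb R^d$, $d\le3$, with the same theta series are isometric. This is classical for $d=2$. For $d=3$ it is Schiemann's theorem [14], which holds for arbitrary real lattices; see also [12]. ∎

## 4. Classification of Materials Data

A classifier uses finitely many features, so we now replace the curve by a vector. Let $d=3$. By the polar decomposition, every lattice specimen is similar to $(G\mathbb Z^3,1,q)$ for some symmetric positive definite matrix $G$. The pair $(G,q)$ has seven real parameters. Given rates $\theta_1,\dots,\theta_{15}$, define the feature vector
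$$\Sigma(G,q)=\big(h(\theta_1),\dots,h(\theta_{15})\big).$$

**Theorem 4.1.** *For Lebesgue-almost every $(\theta_1,\dots,\theta_{15})\in(0,1)^{15}$, any two lattice specimens in $\mathbb R^3$ with the same feature vector are similar.*

One choice of rates works for all lattices, noise levels and efficiencies at once. The count $15=2\cdot7+1$ follows Sontag's principle [16] that $2r+1$ generic experiments identify $r$ parameters of an analytic model. We do not know that $h$ is analytic in $G$, so we adapt the dimension count to Lipschitz dependence.

Let $H(G,\cdot)$ be the hole curve of $(G\mathbb Z^3,1,1)$. By Definition 2.6, the hole curve of $(G\mathbb Z^3,1,q)$ is $\theta\mapsto H(G,q\theta)$.

**Lemma 4.2.** *For every $l\ge0$, the function $\partial_\zeta^lH(G,\zeta)$ is locally Lipschitz in $(G,\zeta)$, for $G$ positive definite and $|1-\zeta|<1$.*

*Proof.* Let $g$ be the standard Gaussian density, $r=|y|$, and $P_j=\int_{\Lambda(x,x+y)}g(z-Gj)\,dz$ for $j\in\mathbb Z^3$. By (2) and independence,
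$$H(G,\zeta)+1=\frac\zeta2\iint g(x)\sum_{b\ne0}g(x+y-Gb)\prod_{j\ne0,b}(1-\zeta P_j)\,dy\,dx .$$
Restrict $G$ to a compact convex set and $\zeta$ to a disk $|1-\zeta|\le1-\delta$. Constants in this proof depend only on these sets.

The sum $\sum_jg(z-Gj)$ is bounded above and below by positive constants. Since $|j|\le K(|z|+|z-Gj|)$, we have
$$\sum_j\|\nabla_G\,g(z-Gj)\|\le K(1+|z|),\qquad\text{and so}\qquad\sum_j\|\nabla_GP_j\|\le Kr^3(1+|x|+r).$$
Moreover,
$$|1-\zeta P_j|=|(1-P_j)+(1-\zeta)P_j|\le e^{-\delta P_j}.$$
Hence the product over $j$, with at most three factors omitted, has modulus at most $Ke^{-r^3/K}$.

For fixed $x$ and $y$, Gaussian decay allows the sum and the product to be differentiated term by term. The $G$-gradient of the integrand is then at most
$$Kg(x)(1+|x|+r)(1+r^3)e^{-r^3/K},$$
which is integrable. So $H$ is Lipschitz in $G$, uniformly in $\zeta$, and it is bounded on these sets. Cauchy's estimates in $\zeta$ give the lemma. ∎

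*Proof of Theorem 4.1.* Let $\Omega\subset\mathbb R^{14}$ be the set of $\omega=(G,q,G',q')$ describing two specimens that are not similar. For $\theta\in(0,1)$, put
$$f(\omega,\theta)=H(G,q\theta)-H(G',q'\theta).$$
By Theorem 3.1, the analytic function $f(\omega,\cdot)$ is not identically zero, so its zeros have finite order. The zero set of $f$ in $\Omega\times(0,1)$ is therefore covered by the sets
$$Z_l=\{(\omega,\theta):\ \partial_\theta^lf=0,\ \partial_\theta^{l+1}f\ne0\},\qquad l\ge0 .$$

By Lemma 4.2, each point of $Z_l$ has a neighborhood, the product of a relatively open subset of $\Omega$ and an interval, on which $\partial_\theta^lf$ is Lipschitz and $|\partial_\theta^{l+1}f|\ge\delta>0$. For two points $(\omega,\theta)$ and $(\omega',\theta')$ of $Z_l$ in this neighborhood,
$$\delta|\theta-\theta'|\le|\partial_\theta^lf(\omega,\theta')|=|\partial_\theta^lf(\omega,\theta')-\partial_\theta^lf(\omega',\theta')|\le K|\omega-\omega'| .$$
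Countably many such neighborhoods cover $Z_l$. Thus the zero set of $f$ lies in the union of the graphs of countably many Lipschitz functions $\varphi_1,\varphi_2,\dots$, each defined on a subset of $\mathbb R^{14}$.

If the rates fail to separate some $\omega\in\Omega$, then they lie in the image of one of the countably many maps
$$\omega\mapsto(\varphi_{k_1}(\omega),\dots,\varphi_{k_{15}}(\omega)).$$
A Lipschitz image in $\mathbb R^{15}$ of a subset of $\mathbb R^{14}$ has measure zero. ∎

The feature vector can be estimated from a single dataset. Let $\widehat\Sigma_R$ be the vector of ratios $b_1/b_0$ for the fifteen clouds $\mathcal X_{\theta_j}\cap B_R$.

**Proposition 4.3.** *Choose rates as in Theorem 4.1. Suppose the data come from a specimen similar to one in a compact set $\mathcal K$ of pairs $(G,q)$. Let $(\widehat G_R,\widehat q_R)$ minimize $\|\Sigma(G,q)-\widehat\Sigma_R\|$ over $\mathcal K$. Then, almost surely, every limit point of $(\widehat G_R,\widehat q_R)$ as $R\to\infty$ describes a specimen similar to the true one.*

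*Proof.* Let $\Sigma_0$ be the true feature vector. By minimality and Lemma 3.3,
$$\|\Sigma(\widehat G_R,\widehat q_R)-\Sigma_0\|\le2\|\widehat\Sigma_R-\Sigma_0\|\to0$$
almost surely. The map $\Sigma$ is continuous by Lemma 4.2, so every limit point has feature vector $\Sigma_0$. Now apply Theorem 4.1. ∎

In the experiments of [11], FCC neighborhoods tend to contain more atoms than BCC neighborhoods. The cardinality term of $d_p^c$ separates structures even after that difference, and any difference of scale, has been removed. The following holds in every dimension $d\ge2$.

**Proposition 4.4.** *Consider two normalized specimens with $(\Theta,\tau,q)\ne(\Theta',\tau',q')$ and hole curves $h,h'$. The set $E=\{\theta\in(0,1]:h(\theta)=h'(\theta)\}$ has no accumulation point in $(0,1]$.*

*Fix $\theta\in(0,1]\setminus E$. From the $\theta$-subsample of each specimen take the $n$ points nearest the origin, and rescale the two clouds by arbitrary positive factors. Their 1-dim diagrams $X_n,Y_n$ almost surely satisfy*
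$$\liminf_{n\to\infty}d_p^c(X_n,Y_n)\ge c\left(\frac{|h(\theta)-h'(\theta)|}{\max(h(\theta),h'(\theta))}\right)^{1/p}>0 .$$

*Proof.* The first claim follows from Theorem 3.1. Rescaling does not change the cardinality of a diagram, so Lemma 3.3 gives $|X_n|/n\to h(\theta)$ and $|Y_n|/n\to h'(\theta)$. Now discard the matching cost in Definition 2.2. ∎

Proposition 4.4 applies to any two of the BCC, FCC and ideal hexagonal close-packed structures, whatever their positive noise levels and efficiencies. Their theta series differ because their first three coordination shells have sizes $(8,6,12)$, $(12,6,24)$ and $(12,6,2)$, respectively.

## 5. Conclusions

The number of 1-dim holes per atom, followed as atoms are removed at random, determines the powder diffraction pattern of a noisy and sparse crystal up to scale. For lattices in two and three dimensions it determines the whole specimen up to similarity. No statistic built from cardinalities can do more, since similarities preserve them.

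These are identifiability and consistency results, and they give no bound on the sample size. Formula (1) involves Taylor coefficients of $h$ of high order, so it should not be expected to be numerically stable. The accuracy of the estimator in Proposition 4.3 on small atomic neighborhoods has not been tested. The proofs also require $\tau>0$, because tied distances invalidate Lemma 2.4.

In dimension four there are non-isometric lattices with the same theta series [3], and Theorem 3.1 does not separate them. The terms discarded in Lemma 3.7 involve triangles in the dual lattice, and so may carry information beyond lengths. Whether they make the hole curve a complete invariant of lattice specimens in every dimension remains open.
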